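# Minimax-optimal online kernel regression under local differential privacy and heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on a stream of sensitive records must cope with limited memory, an untrusted collector and heavy-tailed responses. We determine the cost of these constraints in a reproducing kernel Hilbert space. We propose a whitened Huber stochastic gradient method that makes one pass, receives one $\varepsilon$-locally private bit per user, and does not know the covariate distribution. For every moment order $k>1$ and every source exponent $r\ge 1/2$, and for an explicit range of smaller $r$, its risk matches a new lower bound up to constants. There is no logarithmic loss and no saturation. For finite variance and $r>1/2$, the minimax risk under $(\varepsilon,\delta)$-local privacy is of order $(\varepsilon\sqrt n+n\delta)^{-2r\alpha/(2r\alpha+1)}$ for every bounded kernel and design with eigenvalues of order $i^{-\alpha}$. These results replace the main bound of Gu et al. [2025], whose hypotheses exclude infinite-dimensional spaces and whose conclusion, as we show, does not extend to them.

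## 1 Introduction

Kernel methods estimate a regression function without committing to a parametric form. Their accuracy is governed by the decay exponent $\alpha$ of the kernel eigenvalues and the source exponent $r$ of the target. Without privacy, the optimal squared error is $n^{-2r\alpha/(2r\alpha+1)}$ [Caponnetto and De Vito, 2007, Blanchard and Mücke, 2018]. For a bounded range of $r$, one pass of functional stochastic gradient descent (FSGD) attains it [Dieuleveut and Bach, 2016].

Local differential privacy (LDP) requires each record to be randomized before it is collected, and this changes rates of convergence. Put $N=n\varepsilon^2$. Duchi et al. [2018] showed that a scalar mean with $k$ moments has minimax risk $N^{-(k-1)/k}$, and Li et al. [2023] added contamination. Private regression over Hölder and Besov classes was studied by Berrett et al. [2021], Györfi and Kroll [2022] and Cai et al. [2024]. Zhao et al. [2025], whose focus is label privacy, treated Hölder classes with $k\ge2$ moments. Chen et al. [2025] analyzed linear regression with bounded responses and general covariates, and found that the covariance matrix does not determine its private complexity. Lee et al. [2025] obtained optimal kernel rates with a trusted curator.

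The closest work is Gu et al. [2025], who add Gaussian process noise to Huber FSGD. For finite-variance noise and $(\alpha-1)/(2\alpha)<r\le1$, their Theorem 2 and Corollary 2 state a risk of order
$$\{1+\varepsilon^{-2}\log(2/\delta)\}\,n^{-2r\alpha/(2r\alpha+1)},\tag{1}$$
with saturation for $r>1$. Two hypotheses limit this statement. Their Assumption 4 bounds the norm of every element of the Hilbert space. Their Assumption 3, as used in their Lemma 3, dominates the covariance of the privacy noise by a trace-class operator. That covariance is the identity of the space, so the space must be finite-dimensional. We show in Section 4 that without these two hypotheses no LDP procedure satisfies (1) uniformly. The following question therefore remains:

*What is the best accuracy of locally private kernel regression with heavy-tailed noise, and can one pass attain it when the design is unknown?*

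Our contributions are as follows. Table 1 places them among earlier results.

- **A one-pass, one-bit algorithm**: Whitened FSGD (W-FSGD) privately learns a preconditioner and gives each user a Huber threshold adapted to the leverage of their covariate. It satisfies pure LDP.
- **Sharp non-asymptotic rates**: We prove matching upper and lower bounds for every moment order $k>1$, including infinite variance. The upper bound needs neither of the two hypotheses above, nor a bounded target, nor symmetry or a density for the noise. It does not saturate in $r$.
- **A square-root law**: With finite variance, $n$ private users are worth $\varepsilon\sqrt n+n\delta$ non-private observations. This holds for each kernel and design with the given eigenvalue decay. With more than two moments, the eigenvalues alone no longer determine the rate.

Table 1: Guarantees for nonparametric regression.

| Method | Local privacy | General kernel | Infinite variance | Optimal rate |
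|---|---|---|---|---|
| Dieuleveut and Bach [2016] | ✗ | ✓ | ✗ | bounded range of $r$ |
| Györfi and Kroll [2022] | ✓ | ✗ | ✗ | Hölder classes |
| Gu et al. [2025] | $\delta>0$ | see above | ✗ | no private lower bound |
| This paper | $\delta\ge0$ | ✓ | ✓ | all $r\ge1/2$, and some smaller $r$ |

## 2 Problem formulation

Users arrive in sequence and hold independent copies $W_t=(X_t,Y_t)$, $t\le n$, of $(X,Y)$. The covariate has an unknown law $P_X$, and $f^\star(x)=\mathbb E(Y\mid X=x)$ lies in $L^2(P_X)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a known kernel $K$, and write $K_x=K(x,\cdot)$. As in Gu et al. [2025], the target is the projection $f_{\mathcal H}$ of $f^\star$ onto the closure $\overline{\mathcal H}$ of $\mathcal H$ in $L^2(P_X)$.

**Assumption 1.** *The covariate space is standard Borel, $K$ is measurable, $\mathcal H$ is separable, and $K(x,x)\le1$.*

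**Assumption 2.** *For some $k\in(1,\infty)$ and $\sigma>0$, $\mathbb E(|Y-f_{\mathcal H}(X)|^k\mid X)\le\sigma^k$ almost surely.*

Any bounded kernel can be rescaled so that $K(x,x)\le1$. Assumption 2 allows skewed and heteroscedastic noise. We write $q=k/(k-1)$.

A protocol starts with public randomness $Z_0$, independent of the data. User $t$ then releases $Z_t\sim Q_t(\cdot\mid W_t,Z_0,\dots,Z_{t-1})$. The protocol is $(\varepsilon,\delta)$-LDP if
$$Q_t(E\mid w,z)\le e^\varepsilon Q_t(E\mid w',z)+\delta$$
for all $t$, records $w,w'$, histories $z$ and measurable sets $E$. An estimator is any measurable function of $Z_0,\dots,Z_n$. Throughout, $0<\varepsilon\le1$, $0\le\delta\le1$, and
$$N=n\varepsilon^2,\qquad N_\delta=n\varepsilon^2+n^2\delta^2 .$$

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2(P_X)$ norm and for operator norms. With $\iota:\mathcal H\to L^2(P_X)$ the inclusion, put $\Sigma=\iota^*\iota$ and $T=\iota\iota^*$. The nonzero eigenvalues of both operators are $1\ge\nu_1\ge\nu_2\ge\cdots$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the exponents and constants named in the hypotheses, and never on $n$, $\varepsilon$ or $\delta$.

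## 3 Methodology

### 3.1 Whitened robust functional SGD

The server publishes independent centered Gaussian processes $g_1,\dots,g_D$ with covariance function $K$. Concretely, $g_i=\sum_l\eta_{il}h_l$, where $(h_l)$ is an orthonormal basis of $\mathcal H$ and the $\eta_{il}$ are independent standard normals. Lee et al. [2025] use such features under central privacy. Define
$$\Phi(x)=D^{-1/2}(g_1(x),\dots,g_D(x))^\top,\qquad S\theta=\theta^\top\Phi(\cdot),\qquad V=S^*S=\int\Phi\Phi^\top dP_X .$$

The algorithm follows a path of ridge problems with penalties
$$\lambda_j=2^{J-j}\lambda,\qquad 0\le j\le J=\lceil\log_2(1/\lambda)\rceil .$$
Stage $j$ uses an estimate $A_j$ of $V_j=V+\lambda_jI$ and the whitened features $\Psi_j=A_j^{-1/2}\Phi$. Let $\psi_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$ be the Huber score. At the iterate $\theta$, a user computes
$$v=\psi_{\tau(X)}\big(Y-\theta^\top\Phi(X)\big)\,\Psi_j(X),\qquad \tau(x)=L/|\Psi_j(x)|\in(0,\infty].\tag{2}$$
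Thus $|v|\le L$. Leverage-dependent thresholds are classical in bounded-influence regression [Hampel et al., 1986].

To avoid saturation, we combine the last $p$ stages by Tikhonov extrapolation [Hämarik et al., 2010], with weights
$$c_i=\prod_{0\le l<p,\ l\ne i}(1-2^{i-l})^{-1},\qquad 0\le i<p .$$

### 3.2 Locally private implementation

We privatize a vector or matrix $v$ with $|v|\le L$ by a Gaussian version of the hemisphere mechanism of Duchi et al. [2018]. Public randomness reduces the message to one bit, as in Bassily and Smith [2015]. The server draws a fresh standard Gaussian array $G$ of the same shape as $v$. The user returns $Z\in\{-1,1\}$ with
$$\mathbb E(Z\mid v,G)=\tanh(\varepsilon/2)\,\frac{|v|}{L}\operatorname{sign}\langle G,v\rangle ,$$
and the server forms
$$\mathsf R_L(v)=\sqrt{\pi/2}\,\coth(\varepsilon/2)\,L\,Z\,G.\tag{3}$$
The matrices $A_j$ are refined recursively, following the private preconditioning idea of Kamath et al. [2019]. See Chen et al. [2025] for a related iteration in the local model.

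---

**Algorithm 1** W-FSGD

**Input:** $n$, $\varepsilon$, a penalty $\lambda\in(0,1)$, a dimension $D$, radii $L,L'$, and an order $p\le J$.

1. Publish $\Phi$. Set $A_0=2I$ and $\hat\theta_0=0$.
2. For $j=1,\dots,J$, with $m_j=\lfloor n/\{6(J-j+1)^2\}\rfloor$:

   (a) From each of the next $m_j$ users obtain $\mathsf R_{L'}\big(\min\{1,L'/|\Psi|^2\}\Psi\Psi^\top\big)$, where $\Psi=\Psi_{j-1}(X)$. Let $\hat M$ be the symmetrized average and $\hat M_+$ its positive part. Set
   $$A_j=A_{j-1}^{1/2}\hat M_+A_{j-1}^{1/2}+\lambda_jI .$$

   (b) Start at $\theta=\hat\theta_{j-1}$. For $t=1,\dots,2m_j$, the next user computes (2), and the server updates
   $$\theta\leftarrow\theta+\gamma_t\big\{A_j^{-1/2}\mathsf R_L(v)-\lambda_jA_j^{-1}\theta\big\},\qquad \gamma_t=\frac4{m_j/\log^2N+(t-m_j)_+}.$$
   Call the last iterate $\hat\theta_j$.
3. Set $\hat\theta=\sum_{i<p}c_i\hat\theta_{J-i}$.

**Output:** $\hat f=S\hat\theta$ if $|\hat\theta|\le1/\lambda$, and $\hat f=0$ otherwise.

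---

**Remark 1.** The algorithm uses $3\sum_jm_j\le\pi^2n/12<n$ users and stores no records. Apart from evaluating $\Phi$, it needs $O(D^2)$ memory, $O(D^2)$ operations per user, and $O(J)$ matrix factorizations.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,0)$-LDP, and each user sends at most one bit.*

## 4 Theoretical properties

We describe the kernel and the target by three exponents.

**Assumption 3.** *For some $\alpha>1$ and $s>0$, $\nu_i\le s^2i^{-\alpha}$ for all $i$.*

**Assumption 4.** *For some $r>0$ and $R>0$, $f_{\mathcal H}=T^rh$ with $\|h\|\le R$.*

**Assumption 5.** *For some $\beta\in[1/\alpha,1]$ and $B\ge1$, the leverage $\ell_t(x)=\langle K_x,(\Sigma+t)^{-1}K_x\rangle_{\mathcal H}$ satisfies $\ell_t(X)\le Bt^{-\beta}$ almost surely for every $t>0$.*

Assumptions 3 and 4 are Assumptions 6 and 7 of Gu et al. [2025]. Assumption 5 always holds with $\beta=B=1$, so it is not a restriction. Smaller values of $\beta$ follow from the embedding property of Fischer and Steinwart [2020], and uniformly bounded eigenfunctions give $\beta=1/\alpha$.

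The rate is determined by
$$\kappa_\star=2rq+\frac2\alpha+(2-q)_+\Big(\beta-\frac1\alpha\Big).\tag{4}$$
Fix any $\kappa$ with $\kappa\ge\kappa_\star$ and $\kappa>2\beta+1/\alpha$. With $r_0=\min\{r,1/2\}$, choose
$$\begin{gathered}\lambda=N^{-1/\kappa},\qquad d=\lambda^{-1/\alpha},\qquad D=\lceil d\lambda^{2r_0-2r}\log N\rceil,\\ L^2=N\lambda^{2r}/d,\qquad L'=\lambda^{-\beta}\log N,\qquad p=\lceil r\rceil .\end{gathered}\tag{5}$$
These choices do not involve $P_X$, $\sigma$, $s$, $R$ or $B$. The next lemma explains why the design need not be known.

**Lemma 1.** *Under Assumptions 1, 3 and 5 and the choices (5), for every $a>0$, with probability $1-O(N^{-a})$,*
$$\tfrac12V_j\preccurlyeq A_j\preccurlyeq2V_j\qquad\text{for }0\le j\le J.\tag{6}$$

**Theorem 2** (Upper bound). *Under Assumptions 1–5 and the choices (5), for $N$ larger than a constant,*
$$\mathbb E\|\hat f-f_{\mathcal H}\|^2\lesssim(n\varepsilon^2)^{-2r/\kappa}.$$
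*In particular, one may take $\kappa=\kappa_\star$ if $\kappa_\star>2\beta+1/\alpha$. This holds whenever $2r\ge\beta$, and hence for every bounded kernel when $r\ge1/2$.*

The proof balances the approximation error $\lambda^{2r}$, the privacy variance $L^2d/N$, and the bias of the Huber score. For $k=2$ the squared Huber bias is of order $d/L^2$. The radius is then $L=N^{1/4}$, and the total is $\lambda^{2r}+d/\sqrt N$. This is the non-private trade-off with $\sqrt N$ observations.

For the converse, let $\mathcal P(K,P_X)$ be the set of laws with marginal $P_X$ that satisfy $f^\star=f_{\mathcal H}$ and Assumptions 2 and 4. Define
$$\mathfrak M(K,P_X)=\inf\ \sup_{\mathcal P(K,P_X)}\mathbb E\|\hat f-f_{\mathcal H}\|^2 .$$
The infimum is over all $(\varepsilon,\delta)$-LDP protocols and estimators, which may depend on $P_X$.

**Theorem 3** (Lower bounds). *Let $N_\delta\ge1$.*

*(i) Let $k\ge2$. For every $(K,P_X)$ satisfying Assumption 1 and $\nu_i\ge s_0^2i^{-\alpha}$ for some $s_0>0$ and all $i$,*
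$$\mathfrak M(K,P_X)\gtrsim N_\delta^{-r\alpha/(qr\alpha+1)}.$$
*If the noise is restricted to be Gaussian and independent of $X$, the same bound holds with $1$ in place of $q$.*

*(ii) Let $k>1$, $\alpha>1$ and $\beta\in[1/\alpha,1]$. If $k>2$, suppose that $2r+1/\alpha\ge\beta$. There is a pair $(K,P_X)$, not depending on $(n,\varepsilon,\delta)$, that satisfies Assumptions 1, 3 and 5 and has*
$$\mathfrak M(K,P_X)\gtrsim N_\delta^{-2r/\kappa_\star}.$$
*This pair has $\nu_i\asymp i^{-\alpha}$, and the targets used in the proof are uniformly bounded.*

**Corollary 1** (All moment orders). *Let $\kappa_\star>2\beta+1/\alpha$, $N\ge1$ and $\delta\le\varepsilon/\sqrt n$. The optimal rate under Assumptions 1–5 is attained by Algorithm 1 and equals*

*(i) $N^{-r\alpha/(qr\alpha+1)}$ when $1<k\le2$;*

*(ii) $N^{-2r\alpha/\{q(2r\alpha+1)+(2-q)\alpha\beta\}}$ when $k\ge2$.*

**Corollary 2** (Square-root law). *Let $k=2$ and $N_\delta\ge1$. Let $(K,P_X)$ be any pair satisfying Assumptions 1 and 5 with $\nu_i\asymp i^{-\alpha}$.*

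*(i) If $r>\beta/2-1/(4\alpha)$ and $\delta\le\varepsilon/\sqrt n$, then $\mathfrak M(K,P_X)\asymp(n\varepsilon^2)^{-r\alpha/(2r\alpha+1)}$, and Algorithm 1 attains this rate.*

*(ii) If $r>1/2$, then for every $\delta\in[0,1]$,*
$$\mathfrak M(K,P_X)\asymp(\varepsilon\sqrt n+n\delta)^{-2r\alpha/(2r\alpha+1)}.$$

To compare with (1), take $\varepsilon=1$ and $\delta=1/n$. Then (1) is of order $n^{-2r\alpha/(2r\alpha+1)}\log n$. Theorem 3(i) gives the lower bound $n^{-r\alpha/(2r\alpha+1)}$ under finite variance, and $n^{-2r\alpha/(2r\alpha+2)}$ even under Gaussian noise. Hence (1) cannot hold uniformly over the source ball for any kernel with $\nu_i\asymp i^{-\alpha}$.

For fixed $\delta>0$, Corollary 2(ii) does recover the non-private exponent, for every $r>1/2$. The protocol behind the term $n\delta$ publishes each record with probability $\delta$, so this reflects how weak the privacy guarantee is when $\delta$ is large.

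For periodic Sobolev smoothness $\mathsf b$ in dimension $\mathsf d$ with uniform design, $r\alpha=\mathsf b/\mathsf d$ and $\beta=1/\alpha$. Our exponent becomes $\mathsf b/(q\mathsf b+\mathsf d)$, the value that binning and truncation give on Hölder classes (compare Zhao et al. [2025]). For general kernels, Corollary 1 shows a change of behavior at $k=2$: above this order, two kernels with the same eigenvalue decay can have different minimax exponents.

Appendix A treats small $r$ with a known design, Appendix B states the limitations, and Appendix C contains the proofs.

# Appendix

## A Additional theoretical results

For $k\le2$, a known design and a bounded target remove the restriction on $r$.

**Proposition 1.** *Suppose that Assumptions 1, 3 and 4 hold, $P_X$ is known, and $\mathbb E(|Y|^k\mid X)\le M^k$ with $1<k\le2$. For every $r>0$ and $N\ge1$, a non-interactive one-bit $(\varepsilon,0)$-LDP protocol has risk $O(N^{-r\alpha/(qr\alpha+1)})$. This rate is optimal.*

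*Proof.* Take $\lambda,d,L$ from (5) with $\kappa=\kappa_\star$. Let $\varphi$ be the vector of the first $m=\lceil d\rceil$ eigenfunctions of $T$, or of all of them if the rank is smaller. Estimate the coefficient vector $\mathbb E[Y\varphi(X)]$ by averaging
$$\mathsf R_L\big(\psi_{L/|\varphi(X)|}(Y)\,\varphi(X)\big).$$
Truncation changes the conditional mean at $x$ by at most $M^k(|\varphi(x)|/L)^{k-1}$. By the inequalities of Bessel and Jensen, and (7) below, the risk is at most
$$R^2\nu_{m+1}^{2r}+M^{2k}(m/L^2)^{k-1}+9L^2m/N\lesssim\lambda^{2r}.$$
Optimality follows from Theorem 3(ii), since its targets are bounded. □

## B Limitations

When the design is unknown and $\kappa_\star\le2\beta+1/\alpha$, which forces $r<\beta/2$, Theorem 2 gives every exponent below $2r/(2\beta+1/\alpha)$. We do not know the optimal exponent in that range. The tuning uses $n$ and $(r,\alpha,\beta,k)$, and the analysis assumes exact evaluation of the public sample paths. The heavy-tailed lower bounds use skewed, covariate-dependent noise, so symmetric or independent noise may permit faster rates. They cover protocols in which each user reports once. We report no numerical experiments.

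## C Technical proofs

### C.1 Proof of Theorem 1

Given the public information, each value of $Z$ has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$, whatever the record. Each user is queried at most once. □

We also record three properties of (3). Since $\mathbb E[G\operatorname{sign}\langle G,v\rangle]=\sqrt{2/\pi}\,v/|v|$ for $v\neq0$, $Z^2=1$, and $\sqrt{\pi/2}\coth(\varepsilon/2)\le3/\varepsilon$,
$$\mathbb E\,\mathsf R_L(v)=v,\qquad \mathbb E[\mathsf R_L(v)\otimes\mathsf R_L(v)]\preccurlyeq\frac{9L^2}{\varepsilon^2}I,\qquad|\langle w,\mathsf R_L(v)\rangle|\le\frac{3L}\varepsilon|\langle w,G\rangle|.\tag{7}$$
Consequently, for every unit vector $w$ and every distribution of $v$, the centered variable $\langle w,\mathsf R_L(v)-\mathbb Ev\rangle$ is sub-Gaussian with variance proxy $O(L^2/\varepsilon^2)$.

### C.2 Proof of Theorem 2

Throughout, $N$ exceeds a sufficiently large constant. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. We write $f=f_{\mathcal H}$.

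We begin with consequences of (4) and (5). First,
$$L^2d/N=\lambda^{2r},\qquad L^2D/N\asymp\lambda^{2r_0}\log N,\qquad m_j\varepsilon^2\gtrsim N/\log^2N .\tag{8}$$
Next,
$$\kappa_\star\ge2\beta+\min\{q,2\}(2r+1/\alpha-\beta),$$
with equality for $q\le2$. Since $q>1$, this gives $\kappa_\star>2\beta+1/\alpha$ when $2r\ge\beta$, as claimed in the theorem. It also gives $\kappa_\star>2\beta+1/\alpha+2r-1$ when $r>1/2$. Thus in all cases
$$\kappa-2r-1/\alpha>\max\{0,2\beta-2r_0\}.$$
As $L^2=\lambda^{-(\kappa-2r-1/\alpha)}$, there is a constant $\zeta\in(0,1/2]$ such that
$$\max\{1,\lambda^{r_0-\beta}\}\le\lambda^\zeta L.\tag{9}$$
Finally, $\kappa\ge\kappa_\star$, $(q-1)(k-1)=1$ and $(2-q)(k-1)=k-2$ give
$$(d/L^2)^{k-1}\le\lambda^{2r}\quad(k\le2),\qquad d\lambda^{-\beta(k-2)}L^{-2(k-1)}\le\lambda^{2r}\quad(k\ge2).\tag{10}$$
Assumption 3 gives $\mathbb E\ell_\lambda(X)=\sum_i\nu_i/(\nu_i+\lambda)\lesssim d$.

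Define
$$T_D=SS^*=\frac1D\sum_ig_i\otimes g_i,\qquad\theta_j=V_j^{-1}S^*f,\qquad\bar\theta=\sum_{i<p}c_i\theta_{J-i},$$
$$|\theta|_j=|V_j^{1/2}\theta|,\qquad\Lambda_j(x)=\Phi(x)^\top V_j^{-1}\Phi(x),\qquad\rho_j=\lambda_j^{r_0}\lambda^{-\zeta/2}.$$
Note that $\Lambda_j\le\Lambda_J$ and $\rho_j\le2\lambda^{-1/4}$. Let $\mathcal X_0$ be the set of $x$ with $\Lambda_j(x)>2\ell_{\lambda_j}(x)$ for some $0\le j\le J$.

**Lemma 2.** *There is an event $\mathcal E_0$, determined by $\Phi$ and with complement of negligible probability, on which:*

*(a) $\frac12(T+\lambda)\preccurlyeq T_D+\lambda\preccurlyeq\frac32(T+\lambda)$;*

*(b) $\int_{\mathcal X_0}(1+\Lambda_J)\,dP_X\le\lambda^{2r+1}$, and hence $\int\Lambda_J\,dP_X\lesssim d$;*

*(c) $\|f-S\theta_j\|^2+\lambda_j|\theta_j|^2\le2R^2\lambda_j^{2r_0}$ for all $j$.*

*Moreover, $\mathbb E[1_{\mathcal E_0}\|f-S\bar\theta\|^2]\lesssim\lambda^{2r}$.*

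*Proof.* (a) We use Corollary 2 of Koltchinskii and Lounici [2017]. For $D$ independent centered Gaussian vectors in a separable Hilbert space with covariance $Q\preccurlyeq I$, and $t\ge1$, it implies that the sample covariance satisfies
$$\|\hat Q-Q\|\lesssim\sqrt{(\operatorname{tr}Q+t)/D}+(\operatorname{tr}Q+t)/D$$
with probability at least $1-e^{-t}$. Apply this to $(T+\lambda)^{-1/2}g_i$ with $t=d$. Here $\operatorname{tr}Q\lesssim d$ and $D\ge d\log N$, so the error is at most $1/2$.

(b) For a bounded operator $U$ and $t>0$,
$$\langle z,(U^*U+t)^{-1}z\rangle=\min_h\big\{\|h\|^2+t^{-1}\|z-U^*h\|^2\big\}.\tag{11}$$
Fix $x$ and $j$, and let $h$ be the minimizer for $U=\iota$, $z=K_x$, $t=\lambda_j$. The coordinates of $\Phi(x)-S^*h$ are independent centered normals with variance $\|K_x-\iota^*h\|_{\mathcal H}^2/D$. Using this $h$ in (11) with $U=S$ gives
$$\Lambda_j(x)\le\max\{1,\chi^2_D/D\}\,\ell_{\lambda_j}(x)$$
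for a chi-squared variable $\chi_D^2$. Hence $\mathbb P(x\in\mathcal X_0)\le(J+1)e^{-D/8}$.

Also $\Lambda_J(x)\le|\Phi(x)|^2/\lambda$ and $\mathbb E|\Phi(x)|^4\le3$. By Fubini and Cauchy–Schwarz, the integral over $\mathcal X_0$ has negligible expectation. Markov's inequality gives (b). Let $\mathcal E_0$ be the event that (a) and (b) hold.

(c) By (11) with $U=S^*$, the left side equals $\lambda_j\langle f,(T_D+\lambda_j)^{-1}f\rangle$. By (a), it is at most
$$2R^2\sup_{0\le x\le1}\frac{\lambda_jx^{2r}}{x+\lambda_j}\le2R^2\lambda_j^{2r_0}.$$

For the last claim, put $t_i=2^i\lambda$, $F_i=t_i(T+t_i)^{-1}$ and $\hat F_i=t_i(T_D+t_i)^{-1}$ for $0\le i<p$. Partial fractions give
$$\prod_i\frac{t_i}{x+t_i}=\sum_ic_i\frac{t_i}{x+t_i},\qquad\sum_ic_i=1.$$
Since $f-S\theta_{J-i}=\hat F_if$, it follows that $f-S\bar\theta=\prod_i\hat F_if$. Because $p\ge r$, Assumption 4 gives $\|\prod_iF_if\|\le Rt_{p-1}^r\lesssim\lambda^r$.

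The resolvent identity reads $\hat F_i-F_i=\hat F_i(T-T_D)(T+t_i)^{-1}$. Telescoping, and using $\|\hat F_l\|\le1$, we get
$$\Big\|\prod_i\hat F_if-\prod_iF_if\Big\|\le\sum_i\|\hat F_i(T-T_D)y_i\|,\qquad y_i=(T+t_i)^{-1}\prod_{l>i}F_lf .$$
Each $y_i$ is deterministic, and
$$\langle y_i,Ty_i\rangle\le R^2\sup_{0\le x\le1}\frac{x^{1+2r}}{(x+\lambda)^2}\le R^2\lambda^{2r_0-1}.$$
On $\mathcal E_0$ we have $\hat F_i^2\preccurlyeq\hat F_i\preccurlyeq2t_i(T+\lambda)^{-1}$. The vector $T_Dy_i$ is an average of $D$ independent vectors with mean $Ty_i$. The Gaussian fourth-moment bound therefore gives
$$\begin{aligned}\mathbb E[1_{\mathcal E_0}\|\hat F_i(T-T_D)y_i\|^2]&\le\frac{2t_i}D\,\mathbb E\big[\langle g_1,y_i\rangle^2\|(T+\lambda)^{-1/2}g_1\|^2\big]\\&\lesssim\frac{\lambda\,\lambda^{2r_0-1}d}{D}\le\lambda^{2r}.\qquad\square\end{aligned}$$

The definition of $\theta_j$ gives $|\theta_j|_j\le\|f\|\le R$. On $\mathcal E_0$, part (c) and $\sum_i c_i=1$ give
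$$|\theta_j-\theta_{j-1}|_j\lesssim\lambda_j^{r_0}\quad(j\ge1),\qquad|\bar\theta-\theta_j|_j\lesssim\lambda^{r_0}\quad(j>J-p).\tag{12}$$

*Proof of Lemma 1.* Condition on $\Phi$ in $\mathcal E_0$. Lemma 2(a) gives $\|V\|\le2$, and $1\le\lambda_0<2$, so (6) holds for $j=0$.

Suppose that it holds at $j-1$, and condition on $A_{j-1}$. Put $M=A_{j-1}^{-1/2}VA_{j-1}^{-1/2}$. Almost everywhere outside $\mathcal X_0$,
$$|\Psi_{j-1}|^2\le2\Lambda_{j-1}\le4B\lambda^{-\beta}\le L',$$
so no clipping occurs there. Lemma 2(b) then gives $\|\mathbb E\hat M-M\|\le2\lambda^{2r+1}$.

Apply the sub-Gaussian bound from (7) in the directions $ww^\top$, where $w$ ranges over a $1/4$-net of the unit sphere with at most $9^D$ points. With probability at least $1-2e^{-D}$,
$$\|\hat M-\mathbb E\hat M\|\lesssim L'\sqrt{\frac D{m_j\varepsilon^2}}\lesssim\frac{\lambda^{r_0-\beta}}L\log^3N\le\lambda^\zeta\log^3N ,$$
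by (8) and (9). Thus $\|\hat M-M\|\le1/16$. Since $M\succcurlyeq0$, also $\|\hat M_+-M\|\le1/8$. Hence
$$\pm(A_j-V_j)\preccurlyeq A_{j-1}/8\preccurlyeq V_{j-1}/4\preccurlyeq V_j/2 .$$
A union bound over $j$ completes the proof. □

The matrices $A_j$ do not depend on the users or the randomness of step 2(b). In the next two lemmas we condition on $\Phi$ and on all the $A_j$, and we assume that $\mathcal E_0$ and (6) hold. Then
$$\|SA_j^{-1/2}\|^2\le2,\qquad|\Psi_j|^2\le2\Lambda_j,\qquad\|SA_j^{-1/2}\|_{\rm HS}^2=\int|\Psi_j|^2dP_X\lesssim d.\tag{13}$$

**Lemma 3.** *Let $|\theta-\theta'|_j\le\rho_j$. The vector (2), computed at $\theta$, satisfies*
$$\big|\mathbb Ev-A_j^{-1/2}S^*(f-S\theta)\big|\lesssim\|f-S\theta'\|+\lambda^r .$$

*Proof.* Put $e=Y-f(X)$, $\Delta_1=f-S\theta'$ and $\Delta_2=S(\theta'-\theta)$. The residual in (2) is $y=e+\Delta_1(X)+\Delta_2(X)$. Let $b(x)=\mathbb E[\psi_{\tau(x)}(y)-y\mid X=x]$.

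Each $g_i$ lies in $\overline{\mathcal H}$ almost surely, so $\mathbb E[e\Phi(X)]=0$. The vector to be bounded is therefore $A_j^{-1/2}S^*b$, whose norm is at most $\sqrt2\|b\|$. Since $|\psi_\tau(y)-y|=(|y|-\tau)_+$,
$$|b|\le|\Delta_1|+\min\{\sigma,\sigma^k(2/\tau)^{k-1}\}+(|\Delta_2|-\tau/2)_+ .\tag{14}$$
Cauchy–Schwarz gives $|\Delta_2|\le\rho_j\Lambda_j^{1/2}$. By Lemma 2(b), the last two terms of (14), restricted to $\mathcal X_0$, have $L^2$ norm at most $(\sigma+\rho_j)\lambda^{r+1/2}\lesssim\lambda^r$.

Outside $\mathcal X_0$, Assumption 5 and (9) give
$$|\Delta_2|/\tau\le\sqrt2\rho_j\Lambda_j/L\lesssim\lambda_j^{r_0-\beta}\lambda^{-\zeta/2}/L\lesssim\lambda^{\zeta/2},$$
so the last term of (14) vanishes there. The squared norm of the middle term on this set is at most a constant times
$$L^{-2(k-1)}\int_{\mathcal X_0^c}|\Psi_j|^{2(k-1)}dP_X .$$
For $k\le2$, Jensen's inequality and (13) bound the integral by $O(d^{k-1})$. For $k>2$, we have $|\Psi_j|^2\lesssim\lambda^{-\beta}$ on this set, which gives $O(d\lambda^{-\beta(k-2)})$. Now apply (10). □

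**Lemma 4.** *Condition also on the earlier stages, and suppose that $|\hat\theta_{j-1}-\theta_{j-1}|_{j-1}\le\rho_{j-1}/10$. There is an event $\mathcal G_j$, with complement of negligible conditional probability, on which $|\hat\theta_j-\theta_j|_j\le\rho_j/10$. If $j>J-p$, then also*
$$\mathbb E\big[1_{\mathcal G_j}\|S(\hat\theta_j-\theta_j)\|^2\big]\lesssim\lambda^{2r}+\|f-S\bar\theta\|^2 .$$

*Proof.* Write $m=m_j$, let $\theta^{(t)}$ be the iterates of stage $j$, and put
$$u_t=A_j^{1/2}(\theta^{(t)}-\theta_j),\qquad H=A_j^{-1/2}V_jA_j^{-1/2}.$$
Then $\frac12I\preccurlyeq H\preccurlyeq2I$ and
$$u_t=(I-\gamma_tH)u_{t-1}+\gamma_t(\xi_t+w_t).$$
Here $\xi_t$ is $\mathsf R_L(v)$ minus its conditional mean, and $w_t$ is the vector bounded in Lemma 3, evaluated at $\theta^{(t-1)}$. With $\Pi_{t,i}=\prod_{l=i+1}^t(I-\gamma_lH)$,
$$u_t=\Pi_{t,0}u_0+M_t+\sum_{i\le t}\gamma_i\Pi_{t,i}w_i,\qquad M_t=\sum_{i\le t}\gamma_i\Pi_{t,i}\xi_i .\tag{15}$$

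**Step sizes.** For large $N$ we have $\gamma_t\le1/2$, so $0\preccurlyeq I-\gamma_tH\preccurlyeq(1-\gamma_t/2)I$. Therefore
$$\begin{gathered}\|\Pi_{2m,0}\|\le e^{-2\log^2N},\qquad\sum_{i\le t}\gamma_i\|\Pi_{t,i}\|\le2,\\ \sum_{i\le2m}\gamma_i^2\le\frac{32\log^4N}m,\qquad\sum_{i\le2m}\gamma_i^2\|\Pi_{2m,i}\|^2\le\frac{16}m .\end{gathered}\tag{16}$$
The first and third bounds are immediate, and the second follows by telescoping. For the fourth, let $a_0=0$ and $a_t=(1-\gamma_t/2)a_{t-1}+\gamma_t^2$, so that the sum is at most $a_{2m}$. With $x=4/\gamma_t$ we have $\gamma_{t-1}\le4/(x-1)$. Thus $a_{t-1}\le4\gamma_{t-1}$ implies
$$a_t\le\frac{16}x\Big(\frac{x-2}{x-1}+\frac1x\Big)\le4\gamma_t .$$
Induction gives $a_{2m}\le4\gamma_{2m}\le16/m$.

**Noise component.** Work in an eigenbasis of $H$. Each diagonal entry of $\Pi_{t,i}$ lies in $[0,1]$ and is nondecreasing in $i$. By summation by parts, each coordinate of $M_t$ is bounded by twice the largest absolute partial sum of the same coordinate of $\sum_i\gamma_i\xi_i$.

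The sub-Gaussian bound from (7) holds wherever the iterate lies. Apply the exponential maximal inequality, with failure probability $2e^{-\log^2N}$ for each coordinate, and take a union bound over the $D$ coordinates. This gives an event $\mathcal G_j$, with complement of negligible probability, on which
$$\max_t|M_t|\lesssim\frac{L\sqrt D}\varepsilon\Big(\sum_i\gamma_i^2\Big)^{1/2}\log N\lesssim\lambda^{r_0}\log^5N=o(\rho_j).$$
Here we used (8) and (16). All $o(\cdot)$ terms are uniform in $j$.

**Localization.** We claim that on $\mathcal G_j$ every iterate satisfies $|\theta^{(t)}-\theta_j|_j\le\rho_j/2$. Since $|\cdot|_j\le|\cdot|_{j-1}$ and $\rho_{j-1}\le\sqrt2\rho_j$, the hypothesis and (12) give $|u_0|\le\rho_j/5+o(\rho_j)$. As $|\theta^{(t)}-\theta_j|_j\le\sqrt2|u_t|$, the claim holds at $t=0$.

Suppose that it holds before time $t$. Lemma 3 with $\theta'=\theta_j$ and Lemma 2(c) give $|w_i|\lesssim\lambda_j^{r_0}=o(\rho_j)$ for $i\le t$. Then (15) and (16) give $|u_t|\le\rho_j/5+o(\rho_j)$, uniformly in $t$, which proves the claim. At $t=2m$ the initial term is negligible. Hence $|\hat\theta_j-\theta_j|_j=o(\rho_j)$, and this is at most $\rho_j/10$.

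**Prediction error.** Let $j>J-p$, so that $m\asymp n$. By (12), on $\mathcal G_j$ all iterates are within $\rho_j$ of $\bar\theta$ in the norm $|\cdot|_j$. Lemma 3 now applies with $\theta'=\bar\theta$ and gives
$$|w_i|\lesssim\|f-S\bar\theta\|+\lambda^r .$$
By (13) and (16), this controls the last term of (15) after multiplication by $SA_j^{-1/2}$. The initial term is again negligible.

For the martingale term we drop the indicator of $\mathcal G_j$. Orthogonality of the increments, with (7), (13) and (16), gives
$$\mathbb E\|SA_j^{-1/2}M_{2m}\|^2\le\frac{9L^2}{\varepsilon^2}\|SA_j^{-1/2}\|_{\rm HS}^2\sum_i\gamma_i^2\|\Pi_{2m,i}\|^2\lesssim\frac{L^2d}N=\lambda^{2r}.\qquad\square$$

*Proof of Theorem 2.* Since $|\hat\theta_0-\theta_0|_0\le R\le\rho_0/10$, Lemma 4 applies successively to $j=1,\dots,J$. Let $\mathcal E$ be the intersection of $\mathcal E_0$, the event (6), and all the $\mathcal G_j$. Its complement has negligible probability.

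On $\mathcal E$ we have $|\hat\theta_j|\le\lambda^{-1/2}(R+\rho_j)\lesssim\lambda^{-3/4}$, so the output is $S\hat\theta$. Write
$$S\hat\theta-f=(S\bar\theta-f)+\sum_{i<p}c_iS(\hat\theta_{J-i}-\theta_{J-i}).$$
Lemmas 2 and 4 give $\mathbb E[1_{\mathcal E}\|\hat f-f\|^2]\lesssim\lambda^{2r}$.

On every outcome, $\|\hat f-f\|^2\le2R^2+2\lambda^{-2}\operatorname{tr}V$, and $\mathbb E(\operatorname{tr}V)^2\le3$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is negligible. Since $\lambda^{2r}=N^{-2r/\kappa}$, the theorem follows. □

### C.3 Proof of Theorem 3

We follow the van Trees approach that Barnes et al. [2020] developed for pure LDP. Lemma 5 supplies an information bound that allows $\delta>0$. Lemma 6 is a smooth version of the rare-large-observation construction of Duchi et al. [2018]. Its weight adapts to the value of the regression function, which is what permits arbitrary eigenfunctions.

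**Lemma 5.** *Let $Z$ be the output of an $(\varepsilon,\delta)$-LDP channel $Q$ applied to $W\sim P$. For a centered square-integrable vector $\mathsf s(W)$,*
$$\big(\mathbb E|\mathbb E(\mathsf s\mid Z)|^2\big)^{1/2}\le(e^\varepsilon-1)\sup_{\|h\|_\infty\le1}|\mathbb E[\mathsf s(W)h(W)]|+2\big(\delta\,\mathbb E|\mathsf s|^2\big)^{1/2}.$$

*Proof.* Let $\mathbb J$ be the law of $(W,Z)$, let $\bar Q$ be the law of $Z$, and let $\mathbb M=P\otimes\bar Q$. Define the measures
$$\mathbb B_+=(\mathbb J-e^\varepsilon\mathbb M)_+,\qquad\mathbb B_-=(e^{-\varepsilon}\mathbb M-\mathbb J)_+ .$$
Comparing densities with respect to $\mathbb J+\mathbb M$ shows that $\mathbb J=\varrho\,\mathbb M+\mathbb B_+-\mathbb B_-$ for a function $\varrho$ with values in $[e^{-\varepsilon},e^\varepsilon]$.

Averaging the privacy inequality over one of its two inputs gives
$$Q(E\mid w)-e^\varepsilon\bar Q(E)\le\delta,\qquad e^{-\varepsilon}\bar Q(E)-Q(E\mid w)\le\delta .$$
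Applying these to sections of measurable sets shows that the $W$-marginals of $\mathbb B_\pm$ are at most $\delta P$. Their $Z$-marginals are at most $\bar Q$, because $\mathbb B_+\le\mathbb J$ and $\mathbb B_-\le\mathbb M$.

Put $y(z)=\mathbb E(\mathsf s\mid Z=z)$ and $I=\mathbb E|y(Z)|^2$, so that $I=\int\langle y,\mathsf s\rangle\,d\mathbb J$. By Cauchy–Schwarz, each of $\mathbb B_\pm$ contributes at most $(I\delta\,\mathbb E|\mathsf s|^2)^{1/2}$ in absolute value. In the remaining term we may replace $\varrho$ by $\varrho-1$, since $\mathsf s$ is centered. Integrating over $w$ first bounds that term by $I^{1/2}(e^\varepsilon-1)\sup_h|\mathbb E[\mathsf sh]|$. Dividing by $I^{1/2}$ proves the lemma. □

**Lemma 6.** *Fix $a\in(0,1]$. For $u\in\mathbb R$ put $v=(1-e^{-a^2-u^2})^{1/2}$ and $w=v^q$. Let $p_u$ be the density of*
$$(1-w)\,\mathcal N(0,1)+w\,\mathcal N(u/w,\ v^{2-2q}).$$
*Then $p_u$ has mean $u$, and $a/2\le v\le(a^2+u^2)^{1/2}$. With constants depending only on $k$,*
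$$\int|y-u|^kp_u\,dy\lesssim1,\qquad\int|\partial_up_u|\,dy\lesssim v^{q-1},\qquad\int\frac{(\partial_up_u)^2}{p_u}\,dy\lesssim v^{q-2}.\tag{17}$$

*Proof.* The mean and the bounds on $v$ are immediate. Put $t=a^2+u^2$, and let primes denote derivatives in $u$. Then $v'=ue^{-t}/v$. Since $u^2\le e^t-1$,
$$0\le uv'/v\le1,\qquad v'^2\le e^{-t}=1-v^2 .$$
Also $(1-v^2)/2\le1-w\le qe^{-t}$.

Using $q(k-1)=k$, we obtain
$$wv^{(1-q)k}=1,\qquad w|u/w-u|^k=\{|u|(1-w)/v\}^k\le(q|v'|)^k\le q^k .$$
Together with $(1-w)(1+|u|^k)\lesssim1$, these prove the moment bound.

The second component has mean $\mathsf m=uv^{-q}$ and standard deviation $h=v^{1-q}$. They satisfy $|\mathsf m'|\le qv^{-q}$ and $|h'|/h\le q/v$. The Fisher information of this component is therefore
$$(\mathsf m'^2+2h'^2)/h^2\le3q^2/v^2 .$$
The weight satisfies $|w'|\le qv^{q-1}$ and $w'^2/\{w(1-w)\}\le2q^2v^{q-2}$. It follows that
$$\int|\partial_up_u|\,dy\le2|w'|+\sqrt3\,qw/v\le4qv^{q-1}.$$
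Revealing the component label can only increase Fisher information. So the last integral in (17) is at most $2q^2v^{q-2}+3q^2w/v^2=5q^2v^{q-2}$. □

**Lemma 7.** *Let $\varphi_1,\dots,\varphi_m$ be orthonormal in $L^2(P_X)$ and vanish outside a set $F$ of probability $\mu$. If $k<2$, assume also that $\sum_i|\varphi_i|\le\sqrt{m/\mu}$. Let $a\in(0,1]$ satisfy*
$$\mu a^q\le m/\sqrt{N_\delta}.\tag{18}$$
*For $\max_i|\theta_i|\le b:=a\sqrt{\mu/m}$, put $f_\theta=\sum_i\theta_i\varphi_i$, and let $Y$ have conditional density $p_{f_\theta(X)}$. Then every $(\varepsilon,\delta)$-LDP estimator satisfies*
$$\sup_\theta\mathbb E_\theta\|\hat f-f_\theta\|^2\gtrsim\mu a^2 .$$

*Proof.* The score of one record has coordinates
$$\mathsf s_i(x,y)=\varphi_i(x)\,\partial_u\log p_u(y)\big|_{u=f_\theta(x)} .$$
For $\|h\|_\infty\le1$, Bessel's inequality and Lemma 6 give
$$|\mathbb E_\theta[\mathsf sh]|^2\lesssim\int_F(a^2+f_\theta^2)^{q-1}dP_X\lesssim\mu a^{2q-2}.$$
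For $q\le2$ the last step follows from Jensen's inequality and $\|f_\theta\|^2\le\mu a^2$. For $q>2$ it follows from $|f_\theta|\le a$. Likewise $\mathbb E_\theta|\mathsf s|^2\lesssim ma^{q-2}$, using $v\ge a/2$ when $q\le2$ and $v\le\sqrt2a$ when $q>2$.

Let $U=\sum_t\mathbb E_\theta[\mathsf s(W_t)\mid Z_0,\dots,Z_n]$. Given $Z_0,\dots,Z_t$, the later messages are independent of $W_t$. So the $t$-th term equals $\mathbb E_\theta[\mathsf s(W_t)\mid Z_0,\dots,Z_t]$. These terms are martingale differences, because $W_t$ is independent of the earlier messages. Applying Lemma 5 conditionally on each history, and then (18), gives
$$\mathbb E_\theta|U|^2\lesssim n\varepsilon^2\mu a^{2q-2}+n\delta\,ma^{q-2}\le\frac{2m^2}{\mu a^2}.$$

Let $\hat\theta_i$ be $\langle\hat f,\varphi_i\rangle$ truncated to $[-b,b]$, so that $|\hat\theta-\theta|\le\|\hat f-f_\theta\|$. The data densities are smooth in $\theta$, and their scores are uniformly bounded in $L^2$. By Fubini, $\mathbb E_\theta\hat\theta_i$ is absolutely continuous in $\theta_i$, with derivative $\mathbb E_\theta[\hat\theta_iU_i]$.

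Draw $\theta$ from the density $\omega(\theta)=\prod_ib^{-1}\cos^2\{\pi\theta_i/(2b)\}$ on $[-b,b]^m$. It satisfies
$$\mathbb E|\nabla\log\omega|^2=\pi^2m/b^2=\pi^2m^2/(\mu a^2).$$
Integration by parts and Cauchy–Schwarz give
$$m=\mathbb E\langle\hat\theta-\theta,\ U+\nabla\log\omega(\theta)\rangle\lesssim\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}\frac m{a\sqrt\mu}.$$
This proves the lemma. □

*Proof of Theorem 3.* Multiplying responses by a constant rescales $\sigma$, $R$ and the estimation error by that constant. We may therefore assume that $\sigma^k$ is the moment bound in (17).

(i) Apply Lemma 7 to the first $m$ eigenfunctions of $T$, with
$$\mu=1,\qquad m=\lceil N_\delta^{1/(2qr\alpha+2)}\rceil,\qquad a=\min\{1,Rs_0^{2r}\}\,m^{-r\alpha}.$$
Then (18) holds, and $\|T^{-r}f_\theta\|\le a\nu_m^{-r}\le R$. The risk is at least a constant times $a^2\asymp N_\delta^{-r\alpha/(qr\alpha+1)}$.

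The family $\mathcal N(u,1)$ satisfies (17) with $1$ in place of $q$. The same argument therefore proves the Gaussian statement.

(ii) Let $\beta'=\beta$ if $k>2$, and $\beta'=1/\alpha$ otherwise. In both cases
$$\kappa_\star=2\beta'+q(2r+1/\alpha-\beta'),\qquad 2r+1/\alpha\ge\beta' .$$
Let $P_X$ be uniform on $[0,1)$, and let $h_{j,l}$ be the $L^2$-normalized Haar wavelet supported on $[l2^{-j},(l+1)2^{-j})$. Put
$$M_j=\lfloor2^{j/(\alpha\beta')-1}\rfloor,\qquad\mu_j=2^{-j}M_j,\qquad F_j=[\mu_j,2\mu_j)\subseteq[0,1),\qquad t_j=2^{-j/\beta'},$$
and define
$$K(x,x')=c\sum_{j\ge1}t_j\sum_{M_j\le l<2M_j}h_{j,l}(x)h_{j,l}(x').$$

We verify the assumptions. The diagonal is $K(x,x)=c\sum_jt_j2^j1_{F_j}(x)$. If $\beta'<1$, this sum is dominated by a convergent geometric series. If $\beta'=1$, the nonzero $\mu_j$ are of order $2^{-j(1-1/\alpha)}$, so the sets $F_j$ have bounded overlap. In either case a small $c$ gives Assumption 1.

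The eigenvalue $ct_j$ has multiplicity $M_j$, which is of order $t_j^{-1/\alpha}$ when nonzero. Hence $\nu_i\asymp i^{-\alpha}$.

Assumption 5 is automatic if $\beta'=1$ or $t\ge1$. Otherwise,
$$\ell_t(x)\le\sum_j2^j\min\{1,ct_j/t\}\lesssim t^{-\beta'}\le t^{-\beta}.$$

Now choose the smallest $j$ with $M_j\ge1$ and $t_j^{\kappa_\star}\le1/N_\delta$. Apply Lemma 7 to the wavelets of level $j$ that appear in $K$, with
$$m=M_j,\qquad\mu=\mu_j,\qquad a^2=c'\,t_j^{2r+1/\alpha-\beta'},$$
where $c'\le1$ is a small constant. We have $\sum_l|h_{j,l}|\le2^{j/2}=\sqrt{m/\mu}$, so $|f_\theta|\le a\le1$. Condition (18) holds because $\mu a^q/m\le t_j^{\kappa_\star/2}$. Finally, $\mu a^2\asymp c't_j^{2r}$, so Assumption 4 holds for small $c'$. The risk is at least a constant times $t_j^{2r}\asymp N_\delta^{-2r/\kappa_\star}$. □

### C.4 Proofs of Corollaries 1 and 2

If $\delta\le\varepsilon/\sqrt n$, then $N\le N_\delta\le2N$. For $k>2$, the inequality $\kappa_\star>2\beta+1/\alpha$ implies $2r+1/\alpha>\beta$. Corollary 1 thus follows from Theorems 2 and 3(ii).

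For $k=2$ we have $\kappa_\star=4r+2/\alpha$, which exceeds $2\beta+1/\alpha$ exactly when $r>\beta/2-1/(4\alpha)$. Corollary 2(i) follows from Theorems 2 and 3(i). In all these statements, bounded values of $N_\delta$ are covered by the zero estimator.

It remains to prove the upper bound in Corollary 2(ii) when $n\delta>\varepsilon\sqrt n$. Let each user publish their record with probability $\delta$, and a fixed symbol otherwise. This protocol is $(0,\delta)$-LDP. With probability at least $1-e^{-n\delta/8}$, it yields $n'\ge n\delta/2$ independent records. If it does not, output zero.

We use the upper bound of Blanchard and Mücke [2018], whose source exponent is our $r-1/2$. Under Assumptions 1, 3 and 4 with $r>1/2$, $f^\star=f_{\mathcal H}$ and $\mathcal N(0,\sigma^2)$ noise, it states that suitably tuned spectral cut-off on $n'$ records has expected squared $L^2$ error $O((n')^{-2r\alpha/(2r\alpha+1)})$, uniformly over the class.

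This estimator is linear in the responses. Given the covariates, its risk is a squared bias plus a nonnegative combination of the conditional noise variances. The same bound therefore holds for any conditionally centered noise with conditional variance at most $\sigma^2$. This gives the rate $(n\delta)^{-2r\alpha/(2r\alpha+1)}$, which matches Theorem 3(i). □
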